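# How Many Updates of the Model Error Does an Ill-Posed Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvetti, Dunlop, Somersalo and Stuart compensate for an inexpensive forward model by treating its error as noise and repeatedly re-estimating the law of that noise from the current posterior. We ask how many updates are needed before the resulting estimate is as accurate, up to a constant factor, as the exact posterior mean. We answer this for problems that are ill-posed of degree $p$, with a Gaussian prior having standard deviations $k^{-\alpha}$, white noise of size $\gamma$, and an approximate model whose resolution is comparable to that of the data.

For linear models the worst-case number of updates is the smallest integer exceeding $\log(2\alpha)/\log(1+p/\alpha)$, independently of $\gamma$. For nonlinear models it is $(1+o(1))\log\log(1/\gamma)/\log(1+p/\alpha)$, even if the approximate model is linear. Both counts follow from upper and lower bounds for each iterate. If the size of a nonlinear model error is held fixed while $\gamma\to0$, the worst-case error of each iterate tends to infinity. An explicit lower limit on the assumed noise level removes this instability and restores the optimal rate.

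## 1. Introduction

A reduced forward model makes Bayesian inversion affordable, but its error is amplified by the ill-posedness of the problem. One remedy is to include that error in the noise and to revise its distribution as more is learned about the unknown. Each revision requires a new batch of evaluations of the accurate model. It is therefore natural to ask what one revision gains, and after how many there is nothing left to gain.

### 1.1. Background

The enhanced error model of Kaipio and Somersalo [12] estimates the law of the model error from the prior. Calvetti, Ernst and Somersalo [4] updated this law using the posterior, and Calvetti, Dunlop, Somersalo and Stuart [3] studied the resulting sequence of measures $\mu_\ell$. They proved geometric convergence for linear Gaussian problems with small model error, and convergence of particle approximations for each $\ell$. Their evidence that the iterates approach the truth is numerical. In their Darcy flow experiment, four or five updates were enough at each of three noise levels.

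For a single correction, Cvetković, Lie, Bansal and Veroy [6] bound the Kullback–Leibler divergence from the exact posterior, and Schneider and Helin [16] optimize its expectation. Arjas, Sillanpää and Hauptmann [2] study a deterministic version of the iteration, which converges for a fixed approximate model under a contraction hypothesis.

Rates of recovery with an exact linear model are well understood [1, 13]. Seizilles and Siebel [17] show that an uncorrected nonlinear surrogate preserves the contraction rate when its uniform error is a small multiple of the squared rate in the data space. Rates are also known for projection schemes [14] and for operators observed in noise [9]. These results do not cover the updated measures. We know of no published rate of recovery for $\mu_\ell$ in an ill-posed problem.

The main difficulty is that $\mu_\ell$ uses the same data $\ell$ times and treats a function of the unknown as independent of it. Our upper bounds adapt three known tools to this situation: the variational approach to posterior concentration [19], the control of noise terms by mutual information [15], and hole filling [18].

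### 1.2. Our Contribution

- For linear models, we determine the worst-case order of the mean square error of every iterate, jointly in the noise level and the size of the model error. The optimal order is reached after an explicit finite number of updates.
- For nonlinear models that match the resolution of the data, we prove that the number of updates needed is doubly logarithmic in the noise level, and we find its leading constant. Further updates preserve the optimal order. No contraction hypothesis is used.
- For coarser nonlinear models, we show that the worst-case error grows without bound as the noise decreases, and that a specific inflation of the noise level prevents this.

### 1.3. Outline

Section 2 describes the setting and the accuracy that can be attained. Section 3 treats linear models and Section 4 nonlinear ones. Section 5 contains conclusions. The appendix gives an upper bound for other priors and stability estimates.

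## 2. Problem Formulation

Subsection 2.1 defines the class of models and Subsection 2.2 recalls the algorithm. Subsection 2.3 identifies the accuracy against which the iterates are measured.

### 2.1. The Accurate and Approximate Models

Let $X$ be a separable Hilbert space with a fixed orthonormal basis, and let $u_k$, $k\ge1$, be the coordinates of $u\in X$. Put $\|u\|_t^2=\sum_k k^{2t}u_k^2$ and $\|u\|=\|u\|_0$. The data space is $\mathbb R^J$, with Euclidean norm $|\cdot|$ and arbitrary $J$.

Fix $\alpha>1/2$, $p>0$ and $\kappa,\rho\ge1$. Constants $c$, and those implied by $\lesssim$ and $\asymp$, depend only on these four numbers. In particular they do not depend on $J$ or $\ell$.

Under the prior $\mu_0=\mathcal N(0,\mathsf C_0)$, the whitened coordinates $\hat u_k=k^\alpha u_k$ are independent standard normal variables. The data are
$$b=F(u^\dagger)+\gamma W,$$
where $u^\dagger\sim\mu_0$ and $W\sim\mathcal N(0,\mathsf I)$ are independent. The approximate model is $f:X\to\mathbb R^J$, and the model error is $M=F-f$. For $0<\gamma,\delta\le1$ define
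$$\theta=\frac{\alpha}{\alpha+p},\qquad n=\gamma^{-1/(\alpha+p)},\qquad d=\delta^{-1/p},\qquad \bar n=\min(n,d),\qquad a_k=(n/k)^{\alpha+p}.$$

**Assumptions 2.1.** For all $u,v\in X$:

(i) $|M(u)-M(v)|\le\delta\|u-v\|$;

(ii) $|f(u)-f(v)|\le\kappa\big(\|u-v\|_{-p}+\bar n^{-p}\|u-v\|\big)$;

(iii) $\|u-v\|_{-p}\le\kappa\big(|f(u)-f(v)|+\bar n^{-p}\|u-v\|\big)$.

We call such a pair $(F,f)$ *admissible*. The number $a_k$ is the signal-to-noise ratio of mode $k$. Thus the data resolve about $n$ modes, while the approximate model resolves about $d$.

Conditions (ii) and (iii) are the usual two-sided condition in a Hilbert scale [10], relaxed to allow finitely many observations and coarse meshes. If they hold for $F$, then by (i) they hold for $f$ with $2\kappa$ in place of $\kappa$.

**Example 2.2 (Linearization on a coarse mesh).** Take $X=L^2(0,1)$ with the sine basis. Let $F(u)$ consist of the first $J\ge n$ sine coefficients of the solution of
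$$-w''+g(w)=u,\qquad w(0)=w(1)=0,$$
where $0\le g'\le G\le1$. Define $f$ by dropping $g$ and using piecewise linear finite elements of width $h$. The standard $L^2$ error estimate shows that, for small $h$ and $G$, the pair is admissible with $p=2$, an absolute $\kappa$, and $\delta\asymp h^2+G$.

**Example 2.3 (Diagonal model).** Let $J\ge n$ and $(\mathsf A_0u)_k=k^{-p}u_k=\gamma a_k\hat u_k$ for $k\le J$. Then $(\mathsf A_0+M,\mathsf A_0)$ is admissible for every $\delta$-Lipschitz map $M$.

### 2.2. The Iterative Algorithm

The iteration of [3] is
$$\mu_{\ell+1}(du)\propto\mu_0(du)\int_X\exp\Big(-\frac{|b-f(u)-M(z)|^2}{2\gamma^2}\Big)\mu_\ell(dz).$$
For linear models, $\mu_1$ is the enhanced error posterior. By the product formula in [3, Subsection 2.3], $\mu_\ell$ is the law of $u^\ell$ under
$$\Pi_\ell(du^0\cdots du^\ell)\propto\prod_{i=1}^\ell\prod_{k=1}^J\exp\Big(-\frac{\big(b-f(u^i)-M(u^{i-1})\big)_k^2}{2\gamma^2}\Big)\prod_{i=0}^\ell\mu_0(du^i).\tag{1}$$
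We label the exponential factors in (1) by $(i,k)$. Let $m_\ell$ be the mean of $\mu_\ell$, and put
$$\mathcal E_\ell=\mathbb E\|m_\ell-u^\dagger\|^2,\qquad \mathcal R_\ell=\mathbb E\int\|u-u^\dagger\|^2\mu_\ell(du).$$
Since $\mathcal E_\ell\le\mathcal R_\ell$, we prove upper bounds for $\mathcal R_\ell$ and lower bounds for $\mathcal E_\ell$.

### 2.3. The Attainable Accuracy

The van Trees inequality [8] says that a scalar with prior $\mathcal N(0,\sigma^2)$ and Fisher information at most $\mathcal I$ cannot be estimated with mean square error below $1/(\sigma^{-2}+\mathcal I)$.

Suppose that $\delta\le\rho n^{-p}$. Given the other coordinates, the Fisher information for $u^\dagger_k$ is $\lesssim n^{2\alpha}$ when $k\ge n$, by (i) and (ii). Summing over these $k$ shows that *for every admissible pair, every estimator has mean square error $\gtrsim n^{1-2\alpha}$*. This includes the exact posterior mean.

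If $d\le n$, we may let $M$ cancel the modes $k\ge d$ in Example 2.3, so that the data do not depend on them. Hence, for all $\gamma$ and $\delta$,
$$\text{there is a linear admissible pair for which every estimator has error}\ \gtrsim\bar n^{1-2\alpha}.\tag{2}$$

Thus $d\asymp n$ describes the coarsest models for which the full accuracy of the data can be guaranteed. Some correction is essential at this resolution. In Example 2.3, let the only nonzero component of $M$ be $M(z)_k=\delta z_1$, with $k=\lceil n\rceil+1$. The posterior mean that ignores $M$ multiplies $b_k$ by a factor of order $n^p$. Its error is therefore $\gtrsim\delta^2n^{2p}\asymp1$.

We will use the following recursion several times.

**Lemma 2.4.** *Let $0<\eta<1$, $K\ge1$ and $\Lambda\ge\omega>0$. If nonnegative numbers satisfy $x_i\le K\max\{\Lambda,\omega^{1-\eta}x_{i-1}^\eta\}$ for $1\le i\le\ell$, then*
$$x_i\le K^{1/(1-\eta)}\max\{\Lambda,\ \omega^{1-\eta^i}x_0^{\eta^i}\},\qquad 0\le i\le\ell.$$

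*Proof.* Use induction and the inequality $\omega^{1-\eta}\Lambda^\eta\le\Lambda$. ∎

## 3. The Linear Gaussian Case

Let $f=\mathsf A$ and $M=\mathsf M$ be linear. Then $\mu_\ell=\mathcal N(m_\ell,\mathsf C_\ell)$, where
$$\mathsf C_{\ell+1}^{-1}=\mathsf C_0^{-1}+\mathsf A^*(\gamma^2\mathsf I+\mathsf M\mathsf C_\ell\mathsf M^*)^{-1}\mathsf A.\tag{3}$$
We state the rate in Subsection 3.1 and prove its two halves in Subsections 3.2 and 3.3.

### 3.1. The Error of Each Iterate

Define
$$\ell_*=\frac{\log(2\alpha)}{\log(1+p/\alpha)},\qquad r_\ell(d)=d^{-2\alpha}\sum_{1\le j\le d}(d/j)^{2\alpha\theta^\ell}.$$
Since $2\alpha\theta^{\ell_*}=1$, we have
$$r_\ell(d)\asymp\begin{cases}d^{-2\alpha(1-\theta^\ell)},&\ell<\ell_*,\\ d^{1-2\alpha}\log(ed),&\ell=\ell_*,\\ d^{1-2\alpha},&\ell>\ell_*.\end{cases}$$

**Proposition 3.1.** *Let $\ell\ge1$. Every linear admissible pair satisfies*
$$\mathcal R_\ell\lesssim(\ell+1)\big(n^{1-2\alpha}+r_\ell(d)\big).$$
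*Conversely, there is $c_\ell>0$ such that, for all $\gamma$ and $\delta$, some linear admissible pair satisfies*
$$\mathcal E_\ell\ge c_\ell\big(n^{1-2\alpha}+r_\ell(d)\big).$$

Each update therefore improves the dependence on the model error until $\ell$ passes $\ell_*$. At that point the lower bound (2) is attained.

### 3.2. The Upper Bound

The first lemma bounds the cost of reusing the data. Its last step is the usual bound for unknown correlations, as in covariance intersection [11].

**Lemma 3.2.** *For a linear pair and $0\le j\le\ell$,*
$$\mathbb E\int\|u^j-u^\dagger\|^2\,d\Pi_\ell\le(\ell+2)\operatorname{tr}\mathsf C_j.$$

*Proof.* Let $(v^i,W^i)$, $0\le i\le\ell$, be independent copies of $(u^\dagger,W)$, and set $b^i=\mathsf Av^i+\mathsf Mv^{i-1}+\gamma W^i$. Then $\Pi_\ell$ is the conditional law of $(v^0,\dots,v^\ell)$ given $b^1=\dots=b^\ell=b$. There are bounded linear maps $\mathsf T_i$ such that
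$$v^j-\mathbb E[v^j\mid b^1,\dots,b^\ell]=\sum_{i=0}^\ell\mathsf T_i(v^i,W^i).$$
The total variance of $u^j$ under $\Pi_\ell$ is therefore $V=\sum_i\mathbb E\|\mathsf T_i(u^\dagger,W)\|^2$. Conditioning only on $b^1,\dots,b^j$ gives covariance $\mathsf C_j$, so $V\le\operatorname{tr}\mathsf C_j$.

Now substitute $(u^\dagger,W)$ for every $(v^i,W^i)$ in this linear identity. Each $b^i$ becomes $b$, and we obtain
$$u^\dagger-\int u^j\,d\Pi_\ell=\sum_{i=0}^\ell\mathsf T_i(u^\dagger,W).$$
By Cauchy–Schwarz, the right side has second moment at most $(\ell+1)V$. Adding the variance $V$ proves the claim. ∎

**Lemma 3.3.** *Every linear admissible pair satisfies $\operatorname{tr}\mathsf C_\ell\lesssim n^{1-2\alpha}+r_\ell(d)$.*

*Proof.* Write $\lambda_j$ for the $j$th largest eigenvalue. Fix $i$ and $j$, and put $t^2=\gamma^2+\delta^2\lambda_j(\mathsf C_i)$. Consider the $u$ for which $\mathsf Au$ is orthogonal to the leading $\min(j-1,J)$ eigenvectors of $\mathsf M\mathsf C_i\mathsf M^*$. They form a subspace of codimension at most $j-1$.

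Since $\lambda_j(\mathsf M\mathsf C_i\mathsf M^*)\le\delta^2\lambda_j(\mathsf C_i)$, equation (3) shows that the quadratic form $Q$ of $\mathsf C_{i+1}^{-1}$ satisfies
$$Q(u)\ge\|u\|_\alpha^2+t^{-2}|\mathsf Au|^2$$
on this subspace. If also $Q(u)\le1$, then Hölder's inequality and (iii) give
$$\|u\|\le\|u\|_{-p}^\theta\|u\|_\alpha^{1-\theta}\le\big(\kappa t+\kappa\bar n^{-p}\|u\|\big)^\theta.$$
As $p\theta=\alpha(1-\theta)$, it follows that $\|u\|\lesssim\max\{t^\theta,\bar n^{-\alpha}\}$. The min–max principle yields
$$\lambda_j(\mathsf C_{i+1})\lesssim\max\big\{\bar n^{-2\alpha},\ (d^{-2\alpha})^{1-\theta}\lambda_j(\mathsf C_i)^\theta\big\}.$$
Starting from $\lambda_j(\mathsf C_0)=j^{-2\alpha}$, Lemma 2.4 gives
$$\lambda_j(\mathsf C_\ell)\lesssim\bar n^{-2\alpha}+d^{-2\alpha}(d/j)^{2\alpha\theta^\ell}.$$
Use this bound for $j\le\bar n$, and use $\mathsf C_\ell\le\mathsf C_0$ for $j>\bar n$. The sum is $\lesssim\bar n^{1-2\alpha}+r_\ell(d)$. Finally, $d^{1-2\alpha}\le2r_\ell(d)$. ∎

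Lemmas 3.2 and 3.3 prove the first half of Proposition 3.1.

### 3.3. The Lower Bound

A model error can pass uncertainty from one mode to a higher mode at each update. Let $f=\mathsf A_0$ and $y=b/\gamma$. We call indices $k_0<\dots<k_\ell\le J$ a *relay* with gains $t_1,\dots,t_\ell$ if
$$M(z)_{k_i}=-\gamma a_{k_i}t_i\,\hat z_{k_{i-1}},\qquad1\le i\le\ell.\tag{4}$$
Put $\xi_i=\hat u^i_{k_i}$. The factor $(i,k_i)$ in (1) is then
$$\exp\Big(-\tfrac12\big(y_{k_i}-a_{k_i}(\xi_i-t_i\xi_{i-1})\big)^2\Big).$$
Let $\mathsf G$ be the standard Gaussian law of $(\xi_0,\dots,\xi_\ell)$ reweighted by these $\ell$ factors. It has two properties.

(G1) Because the $k_i$ are distinct, $\mathsf G$ is the true conditional law of $(\hat u^\dagger_{k_i})_{i=0}^\ell$ given $(y_{k_i})_{i=1}^\ell$.

(G2) If $x\ne0$ satisfies $x_i=t_ix_{i-1}$ for all $i$, then the precision form of $\mathsf G$ takes the value $|x|^2$ at $x$. By Cauchy–Schwarz, $\operatorname{Var}_{\mathsf G}(\xi_i)\ge x_i^2/|x|^2$.

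*Proof of the lower bound in Proposition 3.1.* By (2), it is enough to obtain the term $r_\ell(d)$. The map
$$\sigma(j)=j+\lceil d^{1-\theta}j^\theta\rceil$$
is strictly increasing. Take $J\ge\max\{n,\sigma^\ell(\lfloor d\rfloor)\}$. Set $(\mathsf Mz)_{\sigma(j)}=-\delta z_j$ whenever $\sigma(j)\le J$, and set the other components to zero. Then $\|\mathsf M\|\le\delta$.

For each $j\le d$, the indices $k_i=\sigma^i(j)$ form a relay with gains $t_i=\delta k_i^{\alpha+p}k_{i-1}^{-\alpha}\ge1$. No other factor of (1) involves its variables $\xi_i$, so their law under $\Pi_\ell$ is $\mathsf G$. By (G1) and (G2),
$$\mathbb E\,(m_\ell-u^\dagger)_{k_\ell}^2=k_\ell^{-2\alpha}\operatorname{Var}_{\mathsf G}(\xi_\ell)\ge\frac{k_\ell^{-2\alpha}}{\ell+1}.$$
Induction gives $\sigma^i(j)\le3^id^{1-\theta^i}j^{\theta^i}$ for $j\le d$. The endpoints $\sigma^\ell(j)$ are distinct, so summing over $j$ gives $\mathcal E_\ell\ge3^{-2\alpha\ell}r_\ell(d)/(\ell+1)$. ∎

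## 4. The General Case

We state the nonlinear results and deduce the numbers of updates in Subsection 4.1. Subsection 4.2 controls the noise, Subsection 4.3 proves the upper bound, and Subsection 4.4 proves the lower bound.

### 4.1. The Number of Updates

Define
$$L_n=\frac{\log\log(en)}{\log(1+p/\alpha)},$$
so that $n^{\theta^\ell}\le e$ whenever $\ell\ge L_n$.

**Proposition 4.1.** *Let $\delta\le\rho n^{-p}$. Every admissible pair satisfies:*

(a) *$\mathcal R_\ell\lesssim(\ell+1)\,n^{1-2\alpha+2\alpha\theta^\ell}$ for all $\ell\ge1$;*

(b) *$\mathcal R_\ell\lesssim n^{1-2\alpha}$ for all $\ell\ge L_n+c\log(2+L_n)$;*

(c) *$\mathcal R_\ell\lesssim n^{1-2\alpha}$ for all $\ell>\ell_*$, if the pair is linear.*

*Parts (a) and (b) also hold if the algorithm is unchanged but the data are $b=F(u^\dagger)+\chi\gamma W$ with $0\le\chi\le1$.*

**Proposition 4.2.** *Let $\delta\ge\rho^{-1}n^{-p}$. For every $\ell\ge1$ there is an admissible pair, with $f$ linear and $M$ smooth, such that*
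$$\mathcal E_\ell\gtrsim n\,\big(d^{1-\theta^\ell}+\ell\big)^{-2\alpha}.$$

Say that $\ell=\ell(\gamma)\ge1$ updates *suffice* for a class of pairs if $\mathcal E_\ell=O(n^{1-2\alpha})$ uniformly over the class as $\gamma\to0$. In the setting of the next result, this means that $m_\ell$ is within a constant factor of the exact posterior mean in mean square error.

**Corollary 4.3.** *Let $\gamma\to0$ with $\rho^{-1}\le\delta n^p\le\rho$.*

(a) *For linear admissible pairs, $\ell$ updates suffice if and only if $\ell>\ell_*$ for all small $\gamma$.*

(b) *For general admissible pairs, $\ell\ge L_n-O(1)$ is necessary and $\ell\ge L_n+c\log(2+L_n)$ is sufficient. The same holds if $f$ is required to be linear.*

*Proof.* Part (a) follows from Propositions 3.1 and 4.1(c). Sufficiency in (b) is Proposition 4.1(b). If $1\le\ell\le L_n$, then $\ell\lesssim n^{1-\theta}\le n^{1-\theta^\ell}$. Since $d\asymp n$, Proposition 4.2 gives $\mathcal E_\ell\gtrsim n^{1-2\alpha+2\alpha\theta^\ell}$. This is $O(n^{1-2\alpha})$ only if $\theta^\ell\log n=O(1)$. ∎

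For linear problems, the enhanced error model therefore suffices exactly when $p>\alpha(2\alpha-1)$. The pairs $(\alpha,p)=(1,2)$, $(1,1)$, $(2,2)$ and $(2,1)$ need one, two, three and four updates respectively.

**Corollary 4.4.** (a) *Fix $\delta$ and $\ell\ge1$. As $\gamma\to0$, the supremum of $\mathcal E_\ell$ over admissible pairs grows at least as fast as a positive multiple of $\gamma^{-1/(\alpha+p)}$.*

(b) *For any $\gamma$ and $\delta$, run the algorithm with $\gamma$ replaced by $\max\{\gamma,\delta^{1+\alpha/p}\}$. Then every admissible pair satisfies $\mathcal R_\ell\lesssim\bar n^{1-2\alpha}$ for all $\ell\ge L_{\bar n}+c\log(2+L_{\bar n})$. This order is optimal by* (2).

*Proof.* Part (a) follows from Proposition 4.2. The replacement in (b) changes $n$ to $\bar n$ and leaves Assumptions 2.1 unchanged. Since $\delta\le\bar n^{-p}$, Proposition 4.1(b) applies with some $\chi\le1$. ∎

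### 4.2. Control of the Noise

We write $\mathrm{KL}$, $\mathrm I$ and $\mathrm H$ for relative entropy, mutual information and discrete entropy. Besides convexity and the chain rule for $\mathrm{KL}$, we use the following standard facts [5, 7].

- If $\Psi$ is bounded below, the probability measure proportional to $e^{-\Psi}\mu$ minimizes $\mathrm{KL}(\nu\|\mu)+\int\Psi\,d\nu$.
- The entropy inequality states that $\int\varphi\,d\nu\le\mathrm{KL}(\nu\|\mu)+\log\int e^\varphi d\mu$.
- For every probability measure $\mu$, $\mathrm I(V;W)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(V\mid W)\|\mu)$. For discrete $V$, $\mathrm I(V;W)\le\mathrm H(V)$.
- For integer-valued $V$, $\mathrm H(V)\le\frac12\log\big(2\pi e(\mathbb EV^2+\frac1{12})\big)$.

The first inequality below is a Gaussian form of the information bound in [15].

**Lemma 4.5.** *Let $W\sim\mathcal N(0,\mathsf I)$, and let $h$ be a square integrable $\mathbb R^J$-valued function of a random variable $V$. Then*
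$$|\mathbb E\langle W,h\rangle|^2\le2\,\mathrm I(V;W)\,\mathbb E|h|^2.\tag{5}$$
*If $\tilde h$ is a discrete function of $V$ with $\mathrm H(\tilde h)\le B$ and $\mathbb E|h-\tilde h|^2\le B$, then*
$$|\mathbb E\langle W,h\rangle|\le\tfrac1{16}\big(\mathbb E|h|^2+\mathrm I(V;W)\big)+18B.\tag{6}$$

*Proof.* The entropy inequality with linear $\varphi$ gives
$$|\mathbb E[W\mid V]|^2\le2\,\mathrm{KL}\big(\mathrm{Law}(W\mid V)\,\|\,\mathcal N(0,\mathsf I)\big).$$
Averaging and Cauchy–Schwarz give (5). Apply (5) to $\tilde h$, regarded as a function of itself, and to $h-\tilde h$. This gives
$$|\mathbb E\langle W,h\rangle|\le\sqrt{2B}\Big(\sqrt{\mathbb E|h|^2}+\sqrt B\Big)+\sqrt{2B\,\mathrm I(V;W)}.$$
Now use $\sqrt{2Bx}\le x/16+8B$. ∎

Until the end of Subsection 4.3, assume the hypotheses of Proposition 4.1 and fix $u^\dagger$. Given $W$, draw $(u^0,\dots,u^\ell)$ from $\Pi_\ell$. Expectations are over $W$ and this draw. Put
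$$h(u,z)=\frac{f(u)+M(z)-F(u^\dagger)}{\gamma},\qquad h_i=h(u^i,u^{i-1}),\qquad h_0=0,$$
$$\mathcal K_i=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(u^i\mid W,u^0,\dots,u^{i-1})\,\|\,\mu_0\big).$$

We use two norms, one adapted to the prior and one to the data. With $w_k=\max(a_k,1)$ and $m\ge1$, let
$$N_m(v)^2=\sum_k\min(k,m)^{2\alpha}v_k^2,\qquad N=N_n,\qquad D(v)^2=\sum_kw_k^2\min(k,n)^{2\alpha}v_k^2.$$
Then $\sum_k\log w_k\le(\alpha+p)n$ and $\gamma D(v)\asymp\|v\|_{-p}+n^{-p}\|v\|$. Hölder's inequality gives
$$n^\alpha\|v\|\le D(v)^\theta N(v)^{1-\theta}\le D(v).\tag{7}$$
Assumptions 2.1 and $\delta\le\rho n^{-p}$ imply
$$|h(u,z)-h(u',z')|\lesssim D(u-u')+n^\alpha\|z-z'\|,\tag{8}$$
$$D(u-u^\dagger)\lesssim|h(u,z)|+n^\alpha\|z-u^\dagger\|+N(u-u^\dagger).\tag{9}$$
For (9), conditions (i) and (iii) first give the bound with $n^\alpha\|u-u^\dagger\|$ as its last term. That term is then handled by (7) and Young's inequality.

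A Gaussian integral gives $\log\int e^{N_m^2/4}d\mu_0\le\sum_k\min\{1,(m/k)^{2\alpha}\}\lesssim m$. By the entropy inequality,
$$\mathbb E\,N_m(u^i)^2\le4\mathcal K_i+cm.\tag{10}$$

Finally, set
$$n_\dagger=n+N(u^\dagger)^2,\qquad g_i=n_\dagger+\mathcal K_i+\mathbb E|h_i|^2,\qquad x_i=n^{2\alpha}\,\mathbb E\|u^i-u^\dagger\|^2.$$

**Lemma 4.6.** *Let $T_j=\sum_{i=j+1}^\ell g_i$. Then*
$$T_{-1}\lesssim(\ell+1)n_\dagger,\qquad T_j\lesssim(\ell-j)n_\dagger+g_j+x_j\quad(0\le j\le\ell).$$

*Proof. Step 1: comparison with a product measure.* Define $\nu$ by taking independent coordinates, with $\hat u_k\sim\mathcal N(\hat u_k^\dagger,a_k^{-2})$ for $k\le n$ and $\hat u_k\sim\mathcal N(0,1)$ for $k>n$. Then
$$\mathrm{KL}(\nu\|\mu_0)\le\sum_k\log w_k+\tfrac12N(u^\dagger)^2\lesssim n_\dagger,\qquad\int D(u-u^\dagger)^2d\nu\lesssim n_\dagger.$$

Fix $-1\le j<\ell$. Given $W,u^0,\dots,u^j$, the law of the remaining variables minimizes relative entropy from $\mu_0^{\otimes(\ell-j)}$ plus the mean of
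$$\sum_{i>j}\big(\tfrac12|h_i|^2-\chi\langle W,h_i\rangle\big).$$
Compare it with $\nu^{\otimes(\ell-j)}$, and write $h_i'$ for the resulting residuals.

If both arguments of $h_i'$ are drawn from $\nu$, then $h_i'$ is independent of $W$. Since $h(u^\dagger,u^\dagger)=0$, (7) and (8) give $\mathbb E|h_i'|^2\lesssim n_\dagger$. When $j\ge0$ there is also the residual $h'_{j+1}$, whose second argument is $u^j$. By (8) and (5),
$$\mathbb E|h'_{j+1}|^2\lesssim n_\dagger+x_j,\qquad|\mathbb E\langle W,h'_{j+1}\rangle|\le\mathcal K_j+\tfrac12\mathbb E|h'_{j+1}|^2.$$
With $g_{-1}=x_{-1}=0$, the chain rule now gives
$$\sum_{i>j}\Big(\mathcal K_i+\mathbb E\big[\tfrac12|h_i|^2-\chi\langle W,h_i\rangle\big]\Big)\le c\big((\ell-j)n_\dagger+g_j+x_j\big).\tag{11}$$
The expression in square brackets is at least $\frac14|h_i|^2-|W|^2$. The case $j=-1$ therefore shows that every $g_i$ is finite.

*Step 2: the noise terms.* Fix $i\ge1$, and put $V=(u^i,u^{i-1})$ and $\mathcal K=\mathcal K_i+\mathcal K_{i-1}$. By convexity and the chain rule, $\mathrm I(V;W)\le\mathcal K$.

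Let $m=Rn$, with $R\ge1$ to be chosen. For $u\in\{u^i,u^{i-1}\}$, define $\tilde u$ by rounding $w_k\min(k,n)^\alpha u_k$ to the nearest integer for $k\le m$, and setting the other coordinates to zero. Then
$$D(u-\tilde u)^2\le m+R^{-2\alpha}N_m(u)^2.$$
The entropy bound for integer variables and the inequality $\log(1+x)\le\log R+x/R$ give
$$\mathrm H(\tilde u)\le\sum_{k\le m}\Big(c+\log w_k+\tfrac12\log\big(1+\min(k,n)^{2\alpha}\mathbb Eu_k^2\big)\Big)\le c_Rn+\frac{\mathbb EN(u)^2}{2R}.$$
By (7), (8), (10) and $2\alpha>1$, inequality (6) applies to $\tilde h=h(\tilde u^i,\tilde u^{i-1})$ with $B=c\mathcal K/R+c_Rn$. Here $c$ does not depend on $R$. Taking $R$ to be a large constant gives
$$|\mathbb E\langle W,h_i\rangle|\le\tfrac18(g_i+g_{i-1})+cn.$$
The left side of (11) is consequently at least $\frac14T_j-\frac18g_j-c(\ell-j)n_\dagger$. This proves both claims. ∎

### 4.3. The Upper Bound

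*Proof of Proposition 4.1.* By (10), $\mathbb EN(u^i-u^\dagger)^2\lesssim g_i$. By (9), $\mathbb ED(u^i-u^\dagger)^2\lesssim g_i+x_{i-1}$ for $i\ge1$. Using $\|v\|\le N(v)$, (7) and Hölder's inequality, we obtain
$$x_0\lesssim n^{2\alpha}g_0,\qquad x_i\lesssim(g_i+x_{i-1})^\theta g_i^{1-\theta}.\tag{12}$$
Lemma 4.6 bounds each $g_i$ by $c(\ell+1)n_\dagger$. Taking this number for both $\Lambda$ and $\omega$ in Lemma 2.4 gives
$$x_j\lesssim(\ell+1)\,n_\dagger\,n^{2\alpha\theta^j},\qquad0\le j\le\ell.\tag{13}$$

We remove the factor $\ell+1$ by hole filling. Young's inequality turns (12) into $x_i\le\frac12x_{i-1}+c_1g_i$. Put $\Phi_i=x_i+(2c_1+1)T_i$. Then
$$\Phi_{i-1}-\Phi_i\ge x_i+g_i,\qquad\Phi_i\le c_2\big(x_i+g_i+(\ell-i)n_\dagger\big),$$
where the second inequality is Lemma 4.6. With $q=c_2/(1+c_2)<1$, these imply $\Phi_i\le q\big(\Phi_{i-1}+(\ell-i)n_\dagger\big)$. Iterating from $j$ to $\ell$, and using $\Phi_\ell=x_\ell$ and $T_j\le T_{-1}$, we find
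$$x_\ell\lesssim n_\dagger+q^{\ell-j}\big(x_j+(\ell+1)n_\dagger\big),\qquad0\le j\le\ell.\tag{14}$$

Now average over $u^\dagger\sim\mu_0$. The mean of $n_\dagger$ is $\lesssim n$, and the mean of $x_\ell$ is $n^{2\alpha}\mathcal R_\ell$. Part (a) follows from (13).

For (b), take $j=\lceil L_n\rceil$ in (13) and (14). This gives
$$\mathcal R_\ell\lesssim n^{1-2\alpha}\big(1+(\ell+1)q^{\ell-j}\big).\tag{15}$$
Since $\ell+1\le(j+1)(\ell-j+1)$, the last factor is bounded once $\ell-j\ge c\log(j+2)$.

For (c), take $j=\lfloor\ell_*\rfloor+1$. By Lemmas 3.2 and 3.3, the mean of $x_j$ is $\lesssim(\ell+1)n$. Hence (14) again gives (15), now with $j$ constant. ∎

**Remark 4.7.** The proof also gives (a) and (b) for each fixed truth with $\|u^\dagger\|_{\alpha-1/2}\lesssim1$, because $N(u^\dagger)^2\le n\|u^\dagger\|_{\alpha-1/2}^2$.

### 4.4. The Lower Bound

We combine a relay with a block of about $n$ barely resolved modes. The relay keeps one coordinate uncertain. The block supplies false evidence, of strength $e^{cn}$, that this coordinate is large. The estimate then moves by order $\sqrt n$ prior standard deviations.

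Let $\bar d=4^{1/p}d$ and $k_0=1$. Let $k_i$ be the least integer exceeding $\max\{k_{i-1},\bar d^{1-\theta}k_{i-1}^\theta\}$. While $k_{i-1}\le\bar d$ we have $k_i\le2\bar d^{1-\theta}k_{i-1}^\theta$, and afterwards $k_i=k_{i-1}+1$. Hence $k_\ell\lesssim d^{1-\theta^\ell}+\ell$, and it is enough to obtain
$$\mathcal E_\ell\gtrsim nk_\ell^{-2\alpha}.\tag{16}$$
If $k_\ell>n$, or if $n$ is below a fixed constant, this follows from (2). We therefore assume that $k_\ell\le n$ and that $n$ is large.

Take $J=\lfloor2n\rfloor$, $f=\mathsf A_0$ and $\mathcal B=\{k:n<k\le2n\}$. Define the components $k_1,\dots,k_\ell$ of $M$ by (4), with every gain equal to $2$. For a small constant $\varepsilon>0$, set
$$M(z)_k=\gamma\,\beta(\hat z_{k_{\ell-1}})\tanh\hat z_k\quad(k\in\mathcal B),\qquad\beta(s)=\varepsilon\big(\tanh(s/\sqrt n)-2\big).$$
Set the remaining components to zero.

The relay part of $M$ has Lipschitz constant $\max_i2k_i^{-\alpha-p}k_{i-1}^\alpha\le2\bar d^{-p}=\delta/2$. The block part has Lipschitz constant at most
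$$3\varepsilon\gamma(2n)^\alpha+\varepsilon\gamma n^\alpha\sqrt{|\mathcal B|/n}\lesssim\varepsilon n^{-p}.$$
This is at most $\delta/2$ for small $\varepsilon$, so the pair is admissible.

Write $\beta_i=\beta(\hat u^i_{k_{\ell-1}})\in[-3\varepsilon,-\varepsilon]$. For $k\in\mathcal B$, integrating $u_k^0,\dots,u_k^\ell$ out of (1) leaves the factor
$$Z_k(\beta_0,\dots,\beta_{\ell-1})=\int\exp\Big(-\frac12\sum_{i=1}^\ell(y_k-a_kz_i-\beta_{i-1}\tanh z_{i-1})^2\Big)\mathcal N(0,\mathsf I)(dz).$$

**Lemma 4.8.** *For each sufficiently small $\varepsilon$ there is $c_\varepsilon>0$, independent of $n$ and $\ell$, and an event $\Omega$ of probability at least $c_\varepsilon$ on which*
$$\sum_{k\in\mathcal B}\frac{\partial\log Z_k}{\partial\beta_{\ell-1}}\ge c_\varepsilon n\qquad\text{throughout }[-3\varepsilon,-\varepsilon]^\ell.$$

*Proof.* Fix $k\in\mathcal B$. Abbreviate $y=y_k$, $a=a_k\in[2^{-\alpha-p},1]$, $S=1+a^2$, $\beta=\beta_{\ell-1}$ and $z=z_{\ell-1}$. Let $\zeta$ be standard normal. Integrating out $z_\ell$ replaces the last factor of the integrand by a constant multiple of $\exp\big(-(y-\beta\tanh z)^2/2S\big)$.

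*Case $\ell\ge2$.* Let $\langle\cdot\rangle$ denote the mean under the normalized integrand. Since $\beta<0$,
$$S\,\partial_\beta\log Z_k=\langle y\tanh z-\beta\tanh^2z\rangle\ge y\langle\tanh z\rangle.$$
By symmetry we may assume $y\ge0$. Given $z_0,\dots,z_{\ell-2}$, the log-density of $z$ has derivative
$$-Sz+a\big(y-\beta_{\ell-2}\tanh z_{\ell-2}\big)+\frac{\beta\,(y-\beta\tanh z)}{S\cosh^2z}\ \ge\ -Sz+\frac{ay}2-6\varepsilon,$$
provided $6\varepsilon\le2^{-\alpha-p}$. Its density relative to $\mathcal N\big((ay/2-6\varepsilon)/S,1/S\big)$ is therefore nondecreasing, so $z$ stochastically dominates that Gaussian. Hence
$$\langle\tanh z\rangle\ge\mathbb E_\zeta\tanh\Big(\frac{ay}{2S}+\frac\zeta{\sqrt S}\Big)-6\varepsilon\ge c_0\mathbf 1_{\{y\ge1\}}-6\varepsilon,$$
where $c_0>0$ depends only on $\alpha+p$. If $6\varepsilon\le c_0$, it follows for either sign of $y$ that
$$\partial_\beta\log Z_k\ge Q_k:=\tfrac12c_0\mathbf 1_{\{|y|\ge1\}}-6\varepsilon.$$
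Given $u^\dagger$, the variable $y$ is normal with variance one, so $\mathbb P(|y|\ge1)>0.3$. Thus $\mathbb EQ_k\ge c_0/10$ for small $\varepsilon$.

*Case $\ell=1$.* Up to a term independent of $\beta$,
$$\log Z_k=\log\mathbb E_\zeta\exp\Big(\frac{\beta y\tanh\zeta-\frac12\beta^2\tanh^2\zeta}{S}\Big).$$
This function is even in $\beta$. Its second derivative at zero is $v(y^2-S)/S^2$, where $v=\mathbb E\tanh^2\zeta$. Its fourth derivative is bounded by $c(1+y^4)$ for $|\beta|\le1$. Taylor's theorem gives, for $\beta\in[-3\varepsilon,-\varepsilon]$,
$$\partial_\beta\log Z_k\ge|\beta|Q_k,\qquad Q_k:=\frac{v(S-y^2)}{S^2}-c\varepsilon^2(1+y^4).$$
Here $y=a\hat u_k^\dagger+\beta^\dagger\tanh\hat u_k^\dagger+W_k$, where $\beta^\dagger\in[-3\varepsilon,-\varepsilon]$ is a function of $u_1^\dagger$ alone. Therefore
$$\mathbb Ey^2\le S-2a\varepsilon\,\mathbb E(\zeta\tanh\zeta)+9\varepsilon^2,$$
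and $\mathbb EQ_k\gtrsim\varepsilon$ for small $\varepsilon$.

In both cases $Q=\sum_{k\in\mathcal B}Q_k$ does not depend on the $\beta_i$, and it satisfies $\mathbb EQ\gtrsim\varepsilon n$ and $\mathbb EQ^2\lesssim n^2$. Take $\Omega=\{Q\ge\mathbb EQ/2\}$. Since $\mathbb E[Q\mathbf 1_\Omega]\ge\mathbb EQ/2$, Cauchy–Schwarz gives $\mathbb P(\Omega)\gtrsim\varepsilon^2$. ∎

*Proof of Proposition 4.2.* Fix $\varepsilon$ as above and put $s=\xi_{\ell-1}$. Apart from the factors $(i,k_i)$, the relay variables enter the exponential factors of (1) only through $\beta_{\ell-1}=\beta(s)$. Their law under $\Pi_\ell$ is therefore proportional to $\psi(s)\mathsf G(d\xi)$, where
$$\psi(s)=\int\prod_{k\in\mathcal B}Z_k\big(\beta_0,\dots,\beta_{\ell-2},\beta(s)\big)\,\varpi(d\beta_0\cdots d\beta_{\ell-2})$$
for a probability measure $\varpi$ that does not depend on $\xi$. When $\ell=1$ there is no integral. By Lemma 4.8, on $\Omega$,
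$$\frac{\psi'(s)}{\psi(s)}\gtrsim\frac{\sqrt n}{\cosh^2(s/\sqrt n)}.\tag{17}$$

Let $\bar s$ and $\sigma^2\le1$ be the mean and variance of $s$ under $\mathsf G$. Property (G2), with $x_i=2^{i-\ell}$, gives $\sigma^2\ge3/16$. Gaussian integration by parts gives
$$\Delta:=\int s\,d\Pi_\ell-\bar s=\sigma^2\int\frac{\psi'(s)}{\psi(s)}\,d\Pi_\ell.\tag{18}$$

We claim that $\Delta\gtrsim\sqrt n$ on $\Omega\cap\{|\bar s|\le\sqrt n\}$. We may assume $\Delta\le\sqrt n$. Since $\psi$ is increasing, the negative part of $s-\bar s$ has no larger mean under $\Pi_\ell$ than under $\mathsf G$, where its mean is at most one. Thus
$$\int|s|\,d\Pi_\ell\le|\bar s|+\Delta+2\le4\sqrt n.$$
By Markov's inequality, $\Pi_\ell(|s|\le8\sqrt n)\ge1/2$. The claim follows from (17) and (18).

By (G1), $\mathbb E\bar s^2\le1$. The event in the claim therefore has probability at least $c_\varepsilon-1/n$, and so $\mathbb E\Delta^2\gtrsim n$ for large $n$.

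The conditional mean of $\xi_\ell$ given $s$ is the same under $\mathsf G$ and $\Pi_\ell$. It is affine in $s$, with slope $\lambda=2a_{k_\ell}^2/(1+a_{k_\ell}^2)\ge1$. Consequently
$$k_\ell^\alpha(m_\ell-u^\dagger)_{k_\ell}=\lambda\Delta+\Big(\int\xi_\ell\,d\mathsf G-\hat u^\dagger_{k_\ell}\Big).$$
The term in parentheses has second moment at most one, again by (G1). This proves (16) for large $n$. ∎

## 5. Conclusions

When the approximate model just matches the resolution of the data, ignoring its error can prevent consistent recovery. Updating the error distribution restores the order of accuracy of the exact posterior. In the worst case this takes $\lfloor\ell_*\rfloor+1$ updates for linear problems and $(1+o(1))\log\log(1/\gamma)/\log(1+p/\alpha)$ updates for nonlinear ones.

The two counts differ because of the assumed independence between the unknown and the model error. For linear models, this assumption makes the mean square error exceed the reported variance by at most a factor $\ell+1$. For nonlinear models it can create strong false evidence. The same effect explains the need for noise inflation when the model is much coarser than the data.

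These results concern the exact measures $\mu_\ell$ and do not include particle error. The lower bounds use models chosen for the given $\gamma$, $\delta$ and $\ell$. The small counts agree qualitatively with the impedance tomography and Darcy flow experiments in [3], although those problems do not satisfy the global Assumptions 2.1. It remains open whether the term $c\log(2+L_n)$ in Corollary 4.3 is necessary.

## Appendix. Other Priors and Stability Estimates

The improvement at each update requires neither a Gaussian prior nor a Hilbert scale. We do not claim that the following bound is sharp.

**Proposition A.1.** *Let $\mu_0$ be a probability measure on a Borel subset $U$, of diameter at most one, of a separable Banach space. Let $F,f:U\to\mathbb R^J$ be measurable, and let $0<\eta<1$ and $\epsilon>0$. Assume that:*

(i) *$M$ is $\delta$-Lipschitz on $U$, with $0<\delta\le1$;*

(ii) *$\|u-v\|\le\kappa\big(|F(u)-F(v)|+\epsilon\big)^\eta$ for $u,v\in U$;*

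(iii) *$U$ has a Borel partition into at most $\exp(\epsilon^2/\gamma^2)$ cells, on each of which $f$ and $M$ have oscillation at most $\epsilon$.*

*Then, for $\ell\ge1$ and a constant $c$ depending only on $\kappa$ and $\eta$,*
$$\mathcal R_\ell^{1/2}\le c\Big((\sqrt\ell\,\epsilon)^\eta+\delta^{\eta+\eta^2+\dots+\eta^\ell}\Big).$$

*Proof.* Put $B=4\epsilon^2/\gamma^2$, and repeat the proof of Lemma 4.6 with $j=-1$.

In Step 1, let $\nu$ be the prior conditioned on the cell containing $u^\dagger$. Then $|h_i'|^2\le B$. The mean of $\mathrm{KL}(\nu\|\mu_0)$ over $u^\dagger$ is the entropy of the partition, which is at most $B$. In Step 2, evaluate $h$ at fixed representatives of the cells containing its arguments. Then (6) applies with this $B$. After averaging over $u^\dagger$, we obtain $\mathbb E|h_i|^2\le c\ell B$ for every $i$.

Let $e_i^2=\mathbb E\|u^i-u^\dagger\|^2$. We have
$$F(u^i)-F(u^\dagger)=\gamma h_i+M(u^i)-M(u^{i-1}).$$
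Conditions (i) and (ii) and Jensen's inequality give $e_i\le c(\sqrt\ell\,\epsilon+\delta e_i+\delta e_{i-1})^\eta$. With $\omega=\delta^{\eta/(1-\eta)}$, it follows that
$$e_i\le c\max\big\{(\sqrt\ell\,\epsilon)^\eta,\ \omega,\ \omega^{1-\eta}e_{i-1}^\eta\big\}.$$
Apply Lemma 2.4, using $e_0\le1$ and $\omega\le\omega^{1-\eta^\ell}=\delta^{\eta+\dots+\eta^\ell}$. ∎
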